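# A short proof of the convolution identity for Laguerre-type exponentially tilted α-stable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro, Nipoti and Teh showed that a Laguerre-type exponentially tilted α-stable random variable, with $\alpha\in(0,1)$ and Laguerre parameter $\gamma\le 0$, is distributed as an exponentially tilted α-stable variable plus an independent finite mixture of gamma variables. We prove this identity, for all parameter values at which their distribution is defined, by one differentiation and one induction. The key observation is that size biasing acts on the components of the mixture by the same two-term rule that builds an ascending factorial. The argument uses no Bell polynomials, generating functions or random partitions, and it does not require the normalizing constant to be evaluated.

**AMS 2000 subject classifications:** 62E15, 60E07, 65C60.

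**Keywords and phrases:** Exact random variate generation, exponentially tilted α-stable distribution, generalized factorial coefficient, Laguerre polynomial, size biasing.

## 1. Introduction

For $\alpha\in(0,1)$, the positive α-stable distribution is the law on $(0,\infty)$ with Laplace transform $\exp\{-\lambda^\alpha\}$, $\lambda\ge0$. We write $f_\alpha$ for its density. Zolotarev [14] is the standard reference, and an exact sampler is due to Kanter [12]. Given $\beta\ge 0$, exponential tilting turns $f_\alpha$ into the density

$$f_{\alpha,\beta}(z)=\exp\{\beta^\alpha-\beta z\}f_\alpha(z). \tag{1}$$

A random variable $S_{\alpha,\beta}$ with this density has Laplace transform $\exp\{\beta^\alpha-(\beta+\lambda)^\alpha\}$. It can be sampled exactly by the algorithms of Devroye [3] and Hofert [8].

Favaro et al. [4] introduced a further tilting. For $n\in\mathbb N_0$ and $\gamma\le0$, their Laguerre-type exponentially tilted α-stable random variable $S_{\alpha,\beta,n,\gamma}$ has density

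$$f_{\alpha,\beta,n,\gamma}(z)=\frac{L_n^{(\gamma-n)}(\beta z)f_{\alpha,\beta}(z)}{\int_0^\infty L_n^{(\gamma-n)}(\beta u)f_{\alpha,\beta}(u)\,\mathrm du}. \tag{2}$$

Writing $(a)_{(k)}=a(a+1)\cdots(a+k-1)$ and $(a)_{(0)}=1$, the generalized Laguerre polynomial in (2) is

$$L_n^{(\gamma-n)}(z)=\sum_{i=0}^n\ell_iz^i,\qquad \ell_i=\frac{(-1)^i}{i!}\binom{\gamma}{n-i}=(-1)^n\frac{(-\gamma)_{(n-i)}}{i!\,(n-i)!}. \tag{3}$$

The choice $n=0$ returns (1). The choice $\gamma=0$ gives the Erlang tilted density, which for $\beta>0$ is proportional to $z^nf_{\alpha,\beta}(z)$. When $\beta=\gamma=0$ and $n\ge1$, the ratio (2) is $0/0$ and no distribution is defined.

The main result of [4], Proposition 1 there and below, expresses $S_{\alpha,\beta,n,\gamma}$ as $S_{\alpha,\beta}$ plus an independent gamma variable with random shape. The original proof is built around an evaluation of the denominator in (2). It quotes two results of Charalambides [2] to write noncentral generalized factorial coefficients in terms of Bell polynomials, and finds their generating function by the Faà di Bruno formula. It then expands that function a second time under the stable integral and compares coefficients. The resulting formula is finally used to compute the Laplace transform of (2).

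We know of no other published proof of the full statement, but the Erlang case, from which the rest follows by linearity, can be reached in other ways. The closest work is that of Ho et al. [7, Lemma 2.1 and Proposition 2.1]. They deduce equivalent forms of the Erlang case from the formula of Pitman [13] for the random partition generated by a conditioned stable subordinator, and from the posterior analysis of James et al. [11]. These deductions are brief, but they start from substantially deeper theorems. Alternatively, one may start from a formula for the higher derivatives of $\exp\{-\lambda^\alpha\}$. Hofert et al. [9, Theorem 3.2(4)] obtain one by means of power series, exponential polynomials and Stirling numbers of both kinds, and recursive versions are older; see, e.g., Hougaard et al. [10]. On this route one must still identify the coefficients with those in [4], know that they are nonnegative, and turn the formula into a mixture of probability laws.

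In this paper we prove the result directly from the definitions. A single first derivative describes how the law of $S_{\alpha,\beta}$ plus a gamma variable changes under size biasing. We iterate this rule side by side with the product that defines the generalized factorial coefficients. The one induction then produces the mixture, identifies its weights and shows that they are nonnegative.

We claim no novelty for the individual identities involved. The size-biasing rule is an instance of standard facts about independent sums and infinitely divisible laws, surveyed by Arratia et al. [1]. It is also a form of the recursion for Gibbs weights in Gnedin and Pitman [6]. The coefficient recursion that comes out of the induction is the classical one, found in [2], [4] and, up to scaling, [10]. Our contribution is to reduce the whole proposition to a comparison of two one-line rules.

Section 2 contains the statement and its proof. Section 3 explains how the sampler of [4] and the normalizing constant can be read off from that proof.

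## 2. Main result

The polynomials $(t)_{(j)}$, $j\ge0$, form a basis of $\mathbb R[t]$. The generalized factorial coefficients $\mathscr C(i,j;\alpha,r)$ are defined as the coordinates of $(\alpha t-r)_{(i)}$ in this basis:

$$(\alpha t-r)_{(i)}=\sum_{j=0}^i\mathscr C(i,j;\alpha,r)\,(t)_{(j)}. \tag{4}$$

In particular $\mathscr C(0,0;\alpha,r)=1$; the value $0$ printed in [4] is a misprint. The proof uses only this definition, with $r=0$.

We also use two textbook properties of the Laplace transform $\varphi(\lambda)=\int e^{-\lambda z}\mu(\mathrm dz)$ of a measure $\mu$ on $[0,\infty)$. If $\varphi$ is finite for all $\lambda>0$, then it determines $\mu$, and $-\varphi'$ is the Laplace transform of $z\,\mu(\mathrm dz)$. See Feller [5, Sections XIII.1 and XIII.2].

For $a,\beta>0$, let $G_{a,\beta}$ denote a gamma variable with shape $a$ and rate $\beta$. Set $G_{0,\beta}=0$ for every $\beta\ge0$.

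**Proposition 1** (Favaro et al. [4])**.** *Let $\alpha\in(0,1)$, $\beta\ge0$, $n\in\mathbb N_0$ and $\gamma\le0$, excluding the undefined case $\beta=\gamma=0$, $n\ge1$. With $\ell_0,\dots,\ell_n$ as in (3), the formula*

$$\mathbb P[X=x,Y=y]=\frac{\ell_x\,\beta^{\alpha y}\,\mathscr C(x,y;\alpha,0)}{\sum_{i=0}^n\sum_{j=0}^i\ell_i\,\beta^{\alpha j}\,\mathscr C(i,j;\alpha,0)} \tag{5}$$

*defines a probability distribution on the pairs of integers $0\le y\le x\le n$, and*

$$S_{\alpha,\beta,n,\gamma}\stackrel{\mathrm d}{=}S_{\alpha,\beta}+G_{X-\alpha Y,\beta}, \tag{6}$$

*where the two summands are independent.*

*Proof.* Suppose that $\beta>0$. For $a\ge0$, let $\mu_a$ be the law of the independent sum $S_{\alpha,\beta}+G_{a,\beta}$. Its Laplace transform is

$$\varphi_a(\lambda)=\exp\{\beta^\alpha-(\beta+\lambda)^\alpha\}\left(\frac{\beta}{\beta+\lambda}\right)^a .$$

The product rule gives $-\beta\varphi_a'=a\,\varphi_{a+1}+\alpha\beta^\alpha\varphi_{a+1-\alpha}$. Hence, as measures in the variable $z$,

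$$\beta z\,\mu_a=a\,\mu_{a+1}+\alpha\beta^\alpha\mu_{a+1-\alpha}. \tag{7}$$

For $0\le j\le i$ put $m_{i,j}=\beta^{\alpha j}\mu_{i-\alpha j}$. Then (7) with $a=i-\alpha j$, and the equality $\alpha t+i=(i-\alpha j)+\alpha(t+j)$, give two rules with the same coefficients:

$$\begin{aligned}
\beta z\;m_{i,j}&=(i-\alpha j)\,m_{i+1,j}+\alpha\,m_{i+1,j+1},\\
(\alpha t+i)\,(t)_{(j)}&=(i-\alpha j)\,(t)_{(j)}+\alpha\,(t)_{(j+1)}.
\end{aligned} \tag{8}$$

It follows by induction on $i$ that a single array of numbers $c_{i,j}\ge0$ satisfies both

$$(\beta z)^i\mu_0=\sum_{j=0}^ic_{i,j}\,m_{i,j}\qquad\text{and}\qquad(\alpha t)_{(i)}=\sum_{j=0}^ic_{i,j}\,(t)_{(j)}. \tag{9}$$

Indeed, for $i=0$ take $c_{0,0}=1$. To pass from $i$ to $i+1$, multiply the first equality by $\beta z$ and the second by $\alpha t+i$, and apply (8). In both cases the new coefficients are

$$c_{i+1,j}=(i-\alpha j)\,c_{i,j}+\alpha\,c_{i,j-1},\qquad 0\le j\le i+1, \tag{10}$$

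where $c_{i,-1}=c_{i,i+1}=0$. They are nonnegative because $i-\alpha j\ge0$ for $j\le i$.

By (4), the second equality in (9) says that $c_{i,j}=\mathscr C(i,j;\alpha,0)$. Multiplying the first by $\ell_i$ and summing over $i$, we obtain

$$L_n^{(\gamma-n)}(\beta z)\,\mu_0=\sum_{i=0}^n\sum_{j=0}^i\ell_i\,\beta^{\alpha j}\,\mathscr C(i,j;\alpha,0)\,\mu_{i-\alpha j}. \tag{11}$$

Since $\gamma\le0$, (3) shows that all nonzero coefficients on the right have the sign $(-1)^n$. The one with $i=j=n$ is nonzero, because $c_{n,n}=\alpha^n$. Thus (5) is a probability distribution, and its denominator is the total mass of either side of (11). Divide (11) by this mass. The left side becomes the law with density (2). The right side becomes $\sum_{i,j}\mathbb P[X=i,Y=j]\,\mu_{i-\alpha j}$, which is the law of the independent sum in (6).

It remains to consider $\beta=0$, where $0^0=1$. Here $\ell_0\neq0$ by assumption, so (2) equals $f_\alpha$. Setting $t=0$ in (4) gives $\mathscr C(x,0;\alpha,0)=0$ for $x\ge1$, so (5) is the point mass at $(0,0)$. Both sides of (6) therefore have density $f_\alpha$. □

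Identity (7) has a direct probabilistic meaning. An independent sum is size biased by choosing a summand with probability proportional to its mean and size biasing that summand; see Arratia et al. [1]. Here the two means are $a/\beta$ and $\alpha\beta^\alpha/\beta$. Choosing the gamma summand raises its shape by $1$, while choosing $S_{\alpha,\beta}$ adds an independent $G_{1-\alpha,\beta}$.

To see the connection with random partitions, put $V_{i,j}=\alpha^j(\beta z)^{-i}\,\mathrm dm_{i,j}/\mathrm d\mu_0$. The first rule in (8) then reads $V_{i,j}=(i-\alpha j)V_{i+1,j}+V_{i+1,j+1}$. This is the recursion of Gnedin and Pitman [6, Lemma 2], for the weights displayed in Ho et al. [7, Equation (1.5)].

## 3. Exact sampling from $S_{\alpha,\beta,n,\gamma}$

Let $\beta>0$. The proof supplies everything that the sampler of Favaro et al. [4] requires. Recursion (10) tabulates the coefficients $\mathscr C(i,j;\alpha,0)$, $0\le j\le i\le n$, in $O(n^2)$ arithmetic operations. One then draws $(X,Y)$ from (5), draws a gamma variate with shape $X-\alpha Y$ and rate $\beta$, and adds an independent copy of $S_{\alpha,\beta}$ generated as in Devroye [3] or Hofert [8].

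The Laguerre polynomial entered only in (11), and only through the common sign of its coefficients. Hence, if $p(z)=\sum_{i=0}^np_iz^i$ is any polynomial of degree $n$ with nonnegative coefficients, the same proof and sampler apply to the density proportional to $p(\beta z)f_{\alpha,\beta}(z)$. It suffices to replace $\ell_i$ by $p_i$ in (5).

Finally, the normalizing constant on which the original proof rests is now a consequence of (11). By (3) and Vandermonde's identity,

$$\sum_{i=0}^n\ell_i\,(\alpha t)_{(i)}=\frac{(-1)^n}{n!}\sum_{i=0}^n\binom ni(-\gamma)_{(n-i)}(\alpha t)_{(i)}=\frac{(-1)^n}{n!}\,(\alpha t-\gamma)_{(n)}.$$

Comparing coefficients of $(t)_{(j)}$ gives $\sum_{i=j}^n\ell_i\,\mathscr C(i,j;\alpha,0)=(-1)^n\mathscr C(n,j;\alpha,\gamma)/n!$. Taking total masses in (11) therefore yields

$$\int_0^\infty L_n^{(\gamma-n)}(\beta z)\exp\{-\beta z\}f_\alpha(z)\,\mathrm dz=\frac{(-1)^n\exp\{-\beta^\alpha\}}{n!}\sum_{j=0}^n\beta^{\alpha j}\,\mathscr C(n,j;\alpha,\gamma),$$

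which is Equation (13) of [4].
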